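# Tight bounds on the bias of differentially private integer partitions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Randomized algorithms, Differential privacy, Integer partitions, Unbiased estimation

**Abstract.** We study how much of the error in a privately released integer partition must be systematic. Let $0<\varepsilon\le1$ and $N\ge\max\{4,\log(2/\varepsilon)/\varepsilon\}$. The minimax $L_1$-risk of releasing a partition of $N$ with $\varepsilon$-differential privacy is known to be of order $\rho=\sqrt{(N/\varepsilon)\log(2/\varepsilon)}$. We show that, if the output is a partition, then the worst-case bias alone is $\Omega(\rho)$. If the output may be any real sequence and the bias is at most $b\le\rho/72$, we determine the minimax risk up to a constant factor. For $b=0$ it is $\Theta(\sqrt N/\varepsilon^{3/2})$. Finally, among the mechanisms that are unbiased on all databases, we construct one that is optimal, up to a constant factor, on every single input.

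## 1. Introduction

Differential privacy, due to Dwork et al. [1], limits the influence of any one record on a published statistic. Its price is usually measured by the expected error of the release. Part of this error is random and shrinks when many releases are averaged. The other part, the *bias*, survives averaging. It is therefore natural to ask which of the two a lower bound on the error really forces.

We address this question for integer partitions, which model password frequency lists and degree sequences. Blocki et al. [2] released a partition of $N$ with $L_1$-error $O(\sqrt N/\varepsilon)$, and Aldà and Simon [3] proved a lower bound of $\Omega(\sqrt{N/\varepsilon})$. A mechanism of Suresh [4] and a lower bound of Manurangsi [5] later closed the gap: the minimax risk is of order $\rho=\sqrt{(N/\varepsilon)\log(2/\varepsilon)}$. Here, and in the rest of this introduction, we assume $\varepsilon\le1$ and $N\ge\max\{4,\log(2/\varepsilon)/\varepsilon\}$. Our theorems cover all $N\ge4$.

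In this work, we first show that the lower bound holds for the bias itself. For every $\varepsilon$-differentially private mechanism that returns partitions, there is a partition of $N$ whose *expected* release is at distance $\Omega(\rho)$ from it. Since the bias never exceeds the risk, this strengthens the bounds of [3,5] for pure differential privacy.

A smaller bias is possible if the output may be an arbitrary real sequence, and we determine its cost. For $0\le b\le\rho/72$, the minimax risk among mechanisms with bias at most $b$ is of order

$$\frac{N}{\varepsilon\,(b+\sqrt{\varepsilon N})}\,\log\left(2+\frac{b}{\sqrt{\varepsilon N}}\right).$$

The known rate $\rho$ is one end of this curve. At the other end, unbiased release has minimax risk $\Theta(\sqrt N/\varepsilon^{3/2})$. Both lower bounds extend to $(\varepsilon,\delta)$-differential privacy if the outputs are bounded and $\delta$ is sufficiently small.

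For mechanisms that are unbiased on all databases, we can dispense with the worst case. If the input has $\varphi_r$ parts equal to $r$, then every such mechanism has risk at least of order

$$\frac1{\varepsilon^2}+\frac1\varepsilon\sum_{r\ge1}\min\{\varphi_r,1/\varepsilon\}$$

on that very input. A single mechanism attains this bound on all inputs.

The closest earlier unbiased estimator is that of Ghazi et al. [6], designed for the more restrictive shuffle and pan-private models. It estimates the conjugate partition with error $O(\sqrt{(N+|\mathcal X|)\log N}/\varepsilon^{5/2})$ over a finite universe $\mathcal X$. Conjugation is an $L_1$-isometry, so our bounds apply to that representation as well. Calmon et al. [7] and Hillebrand et al. [8] debias general functions of Laplace-perturbed data. For mean estimation, Kamath et al. [9] prove a trade-off in which the error is also inversely proportional to the bias, and Nikolov and Tang [10] study optimal unbiased mechanisms. Asi and Duchi [11] give instance-wise lower bounds under a different, loss-based notion of unbiasedness. Zhu et al. [12] analyze the bias caused by projecting noisy counts onto a feasible set.

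Our hard instances build on the multi-scale staircases with which Manurangsi [5] refined the hypercube of [3]. We let each step of the staircase advance in many small moves. A mechanism with small bias must follow all these moves in expectation, and privacy makes it pay for all of them on one and the same input. Our mechanism guesses each part by isotonic regression, as Hay et al. [13] do, and then tests the guess, in the spirit of Dwork and Lei [14]. The test returns a *signed* weight whose mean is exactly zero when the guess is wrong. Like the estimators in [6,7], it exploits the exponential tails of Laplace noise.

## 2. Partitions, privacy, bias

Throughout, $0<\varepsilon\le1$ and $\log$ denotes the binary logarithm. Hidden constants are absolute. We make no attempt to optimize constants.

*Databases and partitions.* We use the model of [3] with a countably infinite universe. A database $D$ is a sequence of non-negative integers with finite sum, called its size. Databases at $L_1$-distance 1 are *adjacent*. Sorting $D$ yields the partition $f(D)=(f_1\ge f_2\ge\dots)$, whose indices we call *rows*. Sorting does not increase $L_1$-distances [3, Proposition 1], and every partition is itself a database. The *conjugate* of $f$ is given by $f^*_v=|\{i:f_i\ge v\}|$ for $v\ge1$.

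*Runs and depths.* The rows with $f_i=r$ form a *run* of length $\varphi_r$, where $\varphi_0=\infty$. The *depth* of row $i$ is its distance from the nearer end of its run, that is,

$$t_i=\max\{t:\ 0\le t<i,\ f_{i-t}=f_{i+t}\}.$$

For $0<\lambda\le1$ we set $\Phi_\lambda(f)=\sum_{r\ge0}\min\{\varphi_r,1/\lambda\}$.

**Proposition 1.** *Every partition $f$ of $N$ satisfies*

$$\Phi_\lambda(f)/e\ \le\ \sum_{i\ge1}e^{-\lambda t_i}\ \le\ 4\,\Phi_\lambda(f)\qquad\text{and}\qquad\Phi_\lambda(f)\le1/\lambda+2\sqrt{N/\lambda}.$$

**Proof.** In a run of length $\varphi$, the first $\min\{\varphi,\lceil1/\lambda\rceil\}$ rows have depth less than $1/\lambda$. This gives the first inequality. Each depth occurs at most twice in a run, and $2/(1-e^{-\lambda})\le4/\lambda$, which gives the second. For the third, let $k=\lfloor\sqrt{\lambda N}\rfloor$. The values $r\le k$ contribute at most $(k+1)/\lambda$, and the others at most $N/(k+1)$. □

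*Mechanisms.* A mechanism $\mathcal M$ maps each database to a random real sequence $X=(X_i)_{i\ge1}$. We write $\mathbb E_D$ for the expectation on input $D$.

**Definition 1.** $\mathcal M$ is *$(\varepsilon,\delta)$-differentially private* if

$$\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta$$

for all adjacent $D,D'$ and all measurable $S$. If $\delta=0$, it is *$\varepsilon$-differentially private* [1].

With $f=f(D)$, the *risk* and the *bias* of $\mathcal M$ on $D$ are

$$R(D,\mathcal M)=\sum_{i\ge1}\mathbb E_D|X_i-f_i|,\qquad B(D,\mathcal M)=\sum_{i\ge1}|\mathbb E_DX_i-f_i|.$$

The bias is taken to be infinite if some $X_i$ is not integrable. Clearly $B\le R$. We denote by $R_N(\mathcal M)$ and $B_N(\mathcal M)$ the suprema over databases of size exactly $N$. Our bounds are expressed in terms of

$$\rho=\min\left\{N,\sqrt{\frac N\varepsilon\log\frac2\varepsilon}\right\},\qquad\kappa=\max\{1,\sqrt{\varepsilon N}\},\qquad\Psi(b)=\frac{N\log(2+b/\kappa)}{\varepsilon\,(b+\kappa)}.$$

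The worst-case lower bounds apply to the following class.

**Definition 2.** Given $N$ and $\varepsilon$, a mechanism is *eligible* if one of the following holds:

1. It is $\varepsilon$-differentially private. In this case we put $T=\infty$ and $\gamma=0$.
2. It is $(\varepsilon,\delta)$-differentially private and all its output entries lie in $[-T,T]$, where $T\ge N$ and $\delta T\le10^{-9}\varepsilon$. In this case we put $\gamma=2\delta T/(e^\varepsilon-1)$.

In both cases $\gamma\le1/(4C_0)$, where $C_0=8e^{16}$.

## 3. Some prerequisites from probability

We begin with group privacy, stated for expectations.

**Lemma 1.** *Let $\mathcal M$ be eligible and $\|D-D'\|_1\le d$. Every measurable function $W$ of the output with $0\le W\le2T$ satisfies*

$$\mathbb E_DW+\gamma\le e^{\varepsilon d}(\mathbb E_{D'}W+\gamma).\tag{1}$$

*If $X_i$ is integrable on $D'$ and $z$ is a real number with $|z|\le T$, then*

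$$|\mathbb E_DX_i-\mathbb E_{D'}X_i|\le(e^{\varepsilon d}-1)\,(\mathbb E_{D'}|X_i-z|+2\gamma).\tag{2}$$

**Proof.** For adjacent databases, integrating the privacy inequality over the events $\{W>y\}$ gives $\mathbb E_DW\le e^\varepsilon\mathbb E_{D'}W+(e^\varepsilon-1)\gamma$. This is (1) for $d=1$, and the general case follows by induction. Using (1) in both directions, we obtain

$$|\mathbb E_DW-\mathbb E_{D'}W|\le(e^{\varepsilon d}-1)(\mathbb E_{D'}W+\gamma).$$

Applying this to the positive and the negative part of $X_i-z$ yields (2). □

Let $\mathrm{Lap}(s)$ be the distribution with density $e^{-|x|/s}/(2s)$. Suppose that a sequence changes in at most one entry, by at most $\Delta$, between adjacent databases. Then adding independent $\mathrm{Lap}(s)$ noise to all its entries is $(\Delta/s)$-differentially private. The privacy parameters of independent releases add up, and post-processing preserves privacy [1]. We need two further properties of this noise.

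**Lemma 2.**

1. *For $x\ge1/3$, the average of $n$ independent $\mathrm{Lap}(1/4)$ variables exceeds $x$ with probability at most $e^{-nx}$.*
2. *Let $\zeta\sim\mathrm{Lap}(1/\alpha)$ and*
$$h(y)=\begin{cases}0&\text{if }y\le0,\\-1&\text{if }0<y\le(\ln2)/\alpha,\\1&\text{if }y>(\ln2)/\alpha.\end{cases}$$
*Then $\mathbb E\,h(s+\zeta)=0$ for all $s\le0$, and $\Pr[h(s+\zeta)\ne1]\le e^{-\alpha s}$ for all real $s$.*

**Proof.** If $\xi\sim\mathrm{Lap}(1/4)$, then $\mathbb Ee^{2\xi}=4/3\le e^x$. The first claim follows from Markov's inequality. For $s\le0$, the variable $h(s+\zeta)$ takes each of the values $1$ and $-1$ with probability $e^{\alpha s}/4$. The last claim holds because $\Pr[\zeta\le y]\le e^{\alpha y}/2$ for every real $y$. □

## 4. The lower bounds

**Theorem 1.** *Let $N\ge4$. If $\mathcal M$ is eligible and always returns a non-increasing sequence, for instance a partition, then $B_N(\mathcal M)\ge\rho/360$.*

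**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $N\ge4$ and $0\le b\le\rho/72$. If $\mathcal M$ is eligible and $B_N(\mathcal M)\le b$, then $R_N(\mathcal M)\ge c\,\Psi(b)$.*

Both proofs use the same family of partitions. Let $A$ be the largest power of two not exceeding $\min\{2/\varepsilon,N/2\}$. Then

$$2\le A\le N/2,\qquad\varepsilon A\le2,\qquad A>\min\{1/\varepsilon,N/4\}.\tag{3}$$

For a power of two $K$ with $2\le K\le A$, let

$$L_K=\log(2A/K),\qquad S_K=\min\left\{N/4,\ \sqrt{NAL_K/8}\right\}.$$

If $A>1/\varepsilon$, then $L_2\ge\max\{1,\log(1/\varepsilon)\}\ge\frac12\log(2/\varepsilon)$. If $A>N/4$, then $\sqrt{NA/8}\ge N/6$. In either case,

$$S_2\ge\rho/6.\tag{4}$$

A *step* is an interval of rows $I=\{u+1,\dots,u+w\}$, where $u\ge1$ and $w$ is a power of two with $K\le w\le A$. We cut it into $K$ consecutive *pieces* of length $w/K$. For $k\in\{0,\dots,K\}$, the *rectangle of $I$ in position $k$* is the partition with $u+kw/K$ parts, each equal to $A/w$. Moving from position $k-1$ to position $k$ adds $A/w$ to every row of the $k$-th piece, and hence adds $A/K$ in total.

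**Lemma 3.** *There are pairwise disjoint steps, arranged in $G$ groups of $m$ steps each, such that:*

1. *any two rectangles from the same group are at $L_1$-distance at most $4A$;*
2. *if one rectangle is chosen from each group, their sizes add up to at most $N$;*
3. *$GA\ge S_K$ and $Gm\ge NL_K/(8S_K)$.*

**Proof.** Write $L=L_K$. Take $q$ steps of each of the $L$ lengths $K,2K,\dots,A$. Place them consecutively from row 2 on, in order of non-decreasing length. A step of length $w$ ends no later than row $1+q(2w-K)\le2qw$. Every rectangle therefore has size at most $2qA$.

Suppose that $N\ge2AL$, so that $S_K=\sqrt{NAL/8}$. Choose $q=\lfloor\sqrt{N/(2AL)}\rfloor$ and let every step form its own group. Rectangles of one step are at distance at most $A$, and the total size is at most $2q^2AL\le N$. Moreover, $m=1$ and

$$G=qL\ge\sqrt{NL/(8A)}=S_K/A=NL/(8S_K).$$

Suppose now that $N<2AL$, so that $S_K=N/4$. Choose $q=1$, $G=\lfloor N/(2A)\rfloor$ and $m=\lfloor L/G\rfloor$, noting that $1\le G<L$. Form $G$ groups of $m$ steps and discard the remaining steps. All rectangles have size at most $2A$, which gives the first two claims. Finally, $GA\ge N/4$ and $Gm\ge L/2=NL/(8S_K)$. □

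A *configuration* $\sigma$ selects one pair $(I,k)$ of a step and a position from each group. We add the selected rectangles entrywise and then increase row 1 until the sum is $N$. The result $f^\sigma$ is a partition of $N$. If one selected rectangle is replaced by another at distance $d$, then $f^\sigma$ moves by at most $2d$.

**Proof of Theorem 1.** Apply Lemma 3 with $K=2$. In each group, keep only one step and only the positions 0 and 1.

Consider one of these steps, $I=\{u+1,\dots,u+w\}$, and fix the positions of all the others. For $k\in\{0,1\}$, let $f^k$ be the resulting partition, let $\mathbb E_k$ be the expectation on this input, and let $\beta_k=\sum_{i\in I}|\mathbb E_kX_i-f^k_i|$. Define

$$W(X)=\sum_{i=u+1}^{u+w/2}(X_i-X_{i+w/2}).$$

Since the steps are disjoint, the rectangles of the other steps are constant on $I$. Hence $W(f^0)=0$ and $W(f^1)=A/2$.

Every summand of $W(X)$ lies in $[0,2T]$, and $\|f^0-f^1\|_1\le A\le2/\varepsilon$. Applying (1) to each summand gives

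$$A/2-\beta_1\le\mathbb E_1W\le e^2(\mathbb E_0W+\gamma w/2)\le e^2\beta_0+A/4.$$

Thus $(\beta_0+\beta_1)/2\ge A/(8e^2)$. We average over all $2^G$ configurations and sum over the $G$ disjoint steps. By Lemma 3 and (4),

$$B_N(\mathcal M)\ge\frac{GA}{8e^2}\ge\frac{\rho}{48e^2}\ge\frac\rho{360}.\qquad□$$

**Proof of Theorem 2.** We first derive a bound for each $K$ and then choose $K$ according to $b$.

For a group $g$ and a configuration $\sigma$, let $\beta_g(\sigma)$ and $r_g(\sigma)$ be the contributions of the rows in the steps of $g$ to $B(f^\sigma,\mathcal M)$ and $R(f^\sigma,\mathcal M)$, respectively. For a step $I$ of $g$, let $\sigma[I,k]$ be the configuration obtained from $\sigma$ by changing the selection in $g$ to $(I,k)$.

Fix $\sigma$, $g$ and $I$. Write $f^k=f^{\sigma[I,k]}$ and let $\mathbb E_k$ be the expectation on this input. Put $e_i=\mathbb E_{f^\sigma}|X_i-f^\sigma_i|$. For $1\le k\le K$ we have

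$$\varepsilon\|f^k-f^{k-1}\|_1\le2\varepsilon A/K\le2,\qquad\varepsilon\|f^{k-1}-f^\sigma\|_1\le8\varepsilon A\le16.$$

We use (2) with $z=f^\sigma_i$, the bound $e^x-1\le4x$ on $[0,2]$, and then (1). This yields

$$|\mathbb E_kX_i-\mathbb E_{k-1}X_i|\le\frac{8\varepsilon A}K\left(\mathbb E_{k-1}|X_i-f^\sigma_i|+2\gamma\right)\le\frac{C_0\varepsilon A}K(e_i+2\gamma).$$

If $i$ belongs to the $k$-th piece of $I$, then $f^k_i-f^{k-1}_i=A/|I|$, and so

$$\frac A{|I|}\le|\mathbb E_kX_i-f^k_i|+|\mathbb E_{k-1}X_i-f^{k-1}_i|+\frac{C_0\varepsilon A}K(e_i+2\gamma).$$

We sum over $i\in I$. The bias on input $f^k$ appears only for rows of the pieces $k$ and $k+1$, and only once for each such row. The terms with $\gamma$ add up to at most $2C_0\gamma A\le A/2$, because $\varepsilon A/K\le1$ and $|I|\le A$. Therefore

$$\frac A2\le\sum_{k=0}^K\beta_g(\sigma[I,k])+\frac{C_0\varepsilon A}K\sum_{i\in I}e_i.$$

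Next we sum over the $m$ steps of $g$ and average over a uniformly random $\sigma$. If $(I,k)$ is also uniform and independent of $\sigma$, then $\sigma[I,k]$ is uniform. Denoting averages over configurations by a bar, we get

$$\frac{mA}2\le m(K+1)\,\overline{\beta_g}+\frac{C_0\varepsilon A}K\,\overline{r_g}.$$

Different groups occupy disjoint rows, so summing over $g$ gives

$$\frac{GmA}2\le m(K+1)\,b+\frac{C_0\varepsilon A}K\,R_N(\mathcal M).$$

Set $b_K=S_K/(6K)$. If $b\le b_K$, then $(K+1)b\le S_K/4\le GA/4$. Together with Lemma 3, this shows that

$$b\le b_K\quad\Longrightarrow\quad R_N(\mathcal M)\ge\frac{GmK}{4C_0\varepsilon}\ge\frac{NL_K}{192\,C_0\,\varepsilon\,b_K}.\tag{5}$$

By (4), we have $b\le\rho/72\le b_2$. Let $K$ be the largest power of two in $[2,A]$ with $b\le b_K$. From (3) we get $\sqrt{N/A}\le2\kappa$, whence

$$b_K\le\frac AK\cdot\frac{\sqrt{L_K}\sqrt{N/A}}{6\sqrt8}\le\frac\kappa8\,2^{L_K-1}\sqrt{L_K}.\tag{6}$$

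It follows that $2+b/\kappa\le4^{L_K}$, that is, $L_K\ge\frac12\log(2+b/\kappa)$.

If $K=A$, then $L_K=1$ and (6) gives $b_K\le\kappa$. If $K<A$, then $L_K\le2L_{2K}$, and the maximality of $K$ gives $b_K\le2\sqrt2\,b_{2K}\le3b$. In both cases $b_K\le3(b+\kappa)$. Now (5) yields $R_N(\mathcal M)\ge\Psi(b)/(1152\,C_0)$. □

**Remark 1.** For $\delta>0$, Theorem 2 needs some restriction on the outputs. This follows from the "name-and-shame" device used in [9]. Run an $\varepsilon$-differentially private mechanism of finite risk and, with probability $\delta$, replace its output $X$ by $X+(f-X)/\delta$. The resulting mechanism is $(\varepsilon,\delta)$-differentially private and unbiased, and its risk is at most twice the original one.

## 5. A matching upper bound

The next lemma removes almost all the error that a mechanism makes deep inside the runs, while at most doubling its bias.

**Lemma 4.** *Consider an $(\varepsilon/3)$-differentially private mechanism whose output $Y$ has integrable entries. There is an $\varepsilon$-differentially private mechanism whose output $X$ satisfies, for every database $D$ with $f=f(D)$, every row $i$ and every $p\ge1$,*

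$$|\mathbb EX_i-f_i|\le2\,|\mathbb EY_i-f_i|,\tag{7}$$

$$\mathbb E|X_i-f_i|^p\le C_p\,e^{-\varepsilon t_i/80}\,(1+\mathbb E|Y_i-f_i|^p),\tag{8}$$

*where $C_p$ depends only on $p$.*

**Proof.** *The mechanism.* Let $\alpha=\varepsilon/3$ and $\ell=\lceil12/\varepsilon\rceil\le13/\varepsilon$. For $j\ge1$, *block* $j$ consists of the rows $(j-1)\ell+1,\dots,j\ell$. Let $\mu_j$ be the average of $f$ on this block. Besides $Y$, we draw

$$y_j=\mu_j+\xi_j\quad(j\ge1),\qquad Z_v=f^*_v+\zeta_v\quad(v\ge1),$$

where $\xi_j\sim\mathrm{Lap}(1/4)$ and $\zeta_v\sim\mathrm{Lap}(1/\alpha)$ are independent of each other and of $Y$. We put $Z_0=+\infty$. Passing to an adjacent database changes one $\mu_j$ by $1/\ell$ and one $f^*_v$ by 1. Hence $(Y,y,Z)$ is $\varepsilon$-differentially private. The rest is post-processing.

Compute the isotonic regression

$$\hat\mu_j=\min_{1\le j'\le j}\ \sup_{j''\ge j}\ \frac{y_{j'}+\dots+y_{j''}}{j''-j'+1},$$

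and let $v_j$ be a non-negative integer nearest to $\hat\mu_j$. Let row $i$ belong to block $j$. If $j\ge2$ and $v_{j-1}=v_{j+1}=v$, we set

$$V_i=v,\qquad U_i=h(Z_v-i)\,h(i-Z_{v+1}),$$

with $h$ as in Lemma 2. Otherwise we set $U_i=V_i=0$. The output is

$$X_i=(1-U_i)Y_i+U_iV_i.$$

*Accuracy of the guesses.* Suppose that $0\le k<j$ and $\mu_{j-k}=\mu_{j+k}$. We claim that

$$\Pr[\,|\hat\mu_j-\mu_j|>x\,]\le8e^{-(k+1)x}\qquad(x\ge1/3).\tag{9}$$

Recall that $(\mu_j)$ is non-increasing. Choosing $j'=j-k$ shows that $\hat\mu_j-\mu_j$ is at most the supremum of the averages of $\xi$ over the windows $[j-k,j'']$ with $j''\ge j$. Choosing $j''=j+k$ shows that it is at least the minimum of the averages of $\xi$ over the windows $[j',j+k]$ with $j'\le j$. In each family, the windows have distinct lengths greater than $k$. By Lemma 2 and symmetry, the probability in (9) is at most $2\sum_{n>k}e^{-nx}\le8e^{-(k+1)x}$. The case $k=0$ always applies, so in particular $\hat\mu_j$ is almost surely finite.

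For $j\ge2$ let $\Delta_j=\max\{|\hat\mu_{j-1}-\mu_{j-1}|,|\hat\mu_{j+1}-\mu_{j+1}|\}$. A row $i$ of block $j$ satisfies $\mu_{j+1}\le f_i\le\mu_{j-1}$. If $U_i\ne0$, then $V_i=v_{j-1}=v_{j+1}$, and so $|V_i-f_i|\le\Delta_j+1/2$. Since $|U_i|\le1$, inequality (9) with $k=0$ gives

$$\mathbb E|U_i(V_i-f_i)|^{2p}\le C'_p\tag{10}$$

for all $i$, with $C'_p$ depending only on $p$.

*Wrong guesses cancel.* Condition on $y$, and suppose that row $i$ receives the guess $v$. The two factors of $U_i$ are then independent. If $v>f_i$, then $f^*_v<i$, and the first factor has mean zero by Lemma 2. If $v<f_i$, then $f^*_{v+1}\ge i$, and the second factor has mean zero. Consequently $\mathbb E[U_i(V_i-f_i)]=0$. We have

$$X_i-f_i=(1-U_i)(Y_i-f_i)+U_i(V_i-f_i),\tag{11}$$

and $U_i$ is independent of $Y_i$. Taking expectations proves (7).

*Deep rows are released exactly.* Let $F_i$ be the event that $(U_i,V_i)\ne(1,f_i)$. We claim that

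$$\Pr[F_i]\le34\,e^{-\varepsilon t_i/40}.\tag{12}$$

If $t_i<2\ell$, the right-hand side exceeds 1. Otherwise, let $k=\lfloor t_i/\ell\rfloor-2$ and let $j$ be the block of $i$. The blocks $j-1-k,\dots,j+1+k$ all lie within the run of $i$. Applying (9) to $j-1$ and $j+1$ gives

$$\Pr[\Delta_j>1/3]\le16e^{-(k+1)/3}\le32e^{-t_i/(3\ell)}\le32e^{-\varepsilon t_i/40}.$$

If $\Delta_j\le1/3$, then $v_{j-1}=v_{j+1}=f_i$. For $v=f_i$ we have $i-f^*_{v+1}\ge t_i$, and also $f^*_v-i\ge t_i$ unless $v=0$. By Lemma 2, each of $h(Z_v-i)$ and $h(i-Z_{v+1})$ differs from 1 with probability at most $e^{-\alpha t_i}$. A union bound proves (12).

Both terms on the right of (11) vanish outside $F_i$. We use independence for the first term, and the Cauchy–Schwarz inequality with (10) for the second. This gives

$$\mathbb E|X_i-f_i|^p\le2^{p-1}\left(2^p\Pr[F_i]\,\mathbb E|Y_i-f_i|^p+\sqrt{C'_p\Pr[F_i]}\right),$$

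and (8) follows from (12). □

We now apply the lemma to noisy averages over geometrically growing intervals. A similar coarsening appears in the mechanism of Suresh [4].

**Theorem 3.** *For every $N\ge1$ and $0\le b\le\rho$, there is an $\varepsilon$-differentially private mechanism $\mathcal M$, returning real sequences, with $B_N(\mathcal M)\le b$ and $R_N(\mathcal M)=O(\Psi(b))$.*

**Proof.** Let $\eta=b/(2N)\le1/2$. Divide the rows into consecutive intervals, where the interval that starts at row $u$ has length $1+\lfloor\eta u\rfloor$. For each interval $J$, add independent $\mathrm{Lap}(3/\varepsilon)$ noise to $\sum_{i\in J}f_i$, divide by $|J|$, and let $Y_i$ be the result for all $i\in J$. This is $(\varepsilon/3)$-differentially private. The mechanism $\mathcal M$ applies Lemma 4 and sets all entries after row $N$ to zero.

Let $f$ be a partition of $N$. It is the sum of the indicator sequences of the sets $\{1,\dots,f^*_v\}$, $v\ge1$. Averaging over the intervals alters the indicator of $\{1,\dots,n\}$ only if some interval $J$ contains both $n$ and $n+1$. In that case the $L_1$-change is at most $|J|/2\le|J|-1\le\eta n$. Hence

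$$\sum_i|\mathbb EY_i-f_i|\le\eta\sum_vf^*_v=b/2,$$

and (7) gives $B_N(\mathcal M)\le b$.

If row $i$ lies in the interval $J$ that starts at $u$, then $i\le2u$, and so $|J|\ge\max\{1,\eta u\}\ge(1+\eta i)/3$. Put $\omega_i=e^{-\varepsilon t_i/80}\le1$. By (8), the risk is at most

$$C_1\left(\frac b2+\sum_{i\le N}\omega_i+\frac9\varepsilon\sum_{i\le N}\frac{\omega_i}{1+\eta i}\right).\tag{13}$$

Proposition 1 and $\Phi_{\varepsilon/80}\le80\,\Phi_\varepsilon$ show that

$$\sum_{i\le N}\omega_i\le\min\left\{N,\ 320\left(1/\varepsilon+2\sqrt{N/\varepsilon}\right)\right\}\le n_0,\qquad\text{where }n_0=\lceil960N/\kappa\rceil=O(N/\kappa).$$

Both $1/(1+\eta i)$ and $\ln(1+x)/x$ are non-increasing, and $\eta n_0\ge b/\kappa$. Reading $\ln(1+x)/x$ as 1 at $x=0$, we obtain

$$\sum_{i\le N}\frac{\omega_i}{1+\eta i}\le\sum_{i=1}^{n_0}\frac1{1+\eta i}\le n_0\,\frac{\ln(1+\eta n_0)}{\eta n_0}\le n_0\,\frac{\ln(1+b/\kappa)}{b/\kappa}=O(\varepsilon\,\Psi(b)).$$

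Since $b\le\rho$ and $N/\kappa\le\rho$, the quantity (13) is $O(\rho+\Psi(b))$.

It remains to check that $\rho=O(\Psi(b))$. The function $\Psi$ is decreasing and $\kappa\le\rho$, so

$$\Psi(b)\ge\Psi(\rho)\ge\frac{N\log(2+\rho/\kappa)}{2\varepsilon\rho}.$$

If $\varepsilon N\le1$, then $\rho=N$ and the last expression is at least $1/(2\varepsilon)\ge\rho/2$. Otherwise $\rho/\kappa\ge N/\kappa^2=1/\varepsilon$, and the expression is at least $N\log(2/\varepsilon)/(4\varepsilon\rho)\ge\rho/4$. □

**Corollary 1.** *Let $N\ge4$ and $0\le b\le\rho/72$. Among $\varepsilon$-differentially private mechanisms that return real sequences and satisfy $B_N\le b$, the minimax risk is $\Theta(\Psi(b))$. For $b=0$ it equals*

$$\Theta\left(\min\left\{\frac N\varepsilon,\ \frac{\sqrt N}{\varepsilon^{3/2}}\right\}\right).$$

Theorem 1 is tight as well. Risk $O(\rho)$, and hence bias $O(\rho)$, is attained by the mechanism of [4] or, when $\rho=N$, by returning the empty partition.

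## 6. An unbiased mechanism that is optimal on every input

We call a mechanism *unbiased* if $B(D,\mathcal M)=0$ for every database $D$, whatever its size. Without such a requirement, no positive lower bound can hold at a prescribed input, because a constant mechanism may be exact there. With it, the optimal risk can be determined input by input, for all power losses at once.

**Theorem 4.**

1. *Every unbiased $\varepsilon$-differentially private mechanism satisfies, for every database $D$ and every $p\ge1$,*
$$\mathbb E_D\|X-f(D)\|_p^p\ \ge\ \frac{\Phi_\varepsilon(f(D))}{e\,(2\varepsilon)^p}.$$
2. *There is an unbiased $\varepsilon$-differentially private mechanism, depending only on $\varepsilon$, which satisfies, for every database $D$ and every $p\ge1$,*
$$\mathbb E_D\|X-f(D)\|_p^p\ \le\ C''_p\,\frac{\Phi_\varepsilon(f(D))}{\varepsilon^p},$$
*where $C''_p$ depends only on $p$.*

**Proof.** For the first claim, we relabel the universe so that $D=f$. Fix a row $i$ and let $t=t_i$. Then $i-t$ is the first row of the run of $i$, or $i+t$ is its last row.

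In the former case, let $g$ arise from $f$ by adding 1 to the rows $i-t,\dots,i-1$, and let $g'$ arise from $g$ by adding 1 to row $i$. In the latter case $f_i\ge1$. We then obtain $g$ by subtracting 1 from the rows $i+1,\dots,i+t$, and $g'$ by also subtracting 1 from row $i$.

In both cases, $g$ and $g'$ are adjacent partitions that differ in row $i$, and $\|f-g\|_1=t$. Unbiasedness and (2) give

$$1=|\mathbb E_{g'}X_i-\mathbb E_gX_i|\le(e^\varepsilon-1)\,\mathbb E_g|X_i-f_i|\le2\varepsilon\,\mathbb E_g|X_i-f_i|.$$

By (1) and Jensen's inequality,

$$\mathbb E_f|X_i-f_i|^p\ge e^{-\varepsilon t_i}\,\mathbb E_g|X_i-f_i|^p\ge e^{-\varepsilon t_i}(2\varepsilon)^{-p}.$$

Summing over $i$ and applying Proposition 1 proves the first claim.

For the second claim, let $Y$ be obtained by adding independent $\mathrm{Lap}(3/\varepsilon)$ noise to each entry of $f$, and apply Lemma 4. The resulting mechanism is unbiased by (7). By (8), the moment $\mathbb E|X_i-f_i|^p$ is at most $\varepsilon^{-p}e^{-\varepsilon t_i/80}$ times a constant depending only on $p$. Finally, Proposition 1 gives $\sum_ie^{-\varepsilon t_i/80}\le320\,\Phi_\varepsilon(f)$. □

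Although this mechanism does not know the size of the database, its output almost surely has only finitely many non-zero entries. This follows from (12) and the Borel–Cantelli lemma.
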